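\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Infinitely wide limits for the training of deep Stable ReLU neural networks: feature learning, loss of depth and global convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep ReLU neural network (NN) of width $n$ with $\alpha$-Stable weights requires the scaling $(n\log n)^{-1/\alpha}$. We determine what happens when such a NN is trained. For every depth and every $\alpha\in(0,2)$, as the widths grow jointly, the predictions of gradient descent on generic data converge to those of an explicit shallow NN with finitely many neurons and random, $(\alpha/2)$-Stable learning rates. For $\alpha\ge1$ and more than one hidden layer, the pre-activations are perturbed by a noise that vanishes in the limit. The limit learns features, and the depth enters it only through a constant. In particular, the conjectured equivalence between training and regression with the Stable neural tangent kernel fails. We show that no scaling of the NN makes training lazy, whereas amplifying only the change of the output does so beyond the threshold $(\log n)^{1/\alpha}$. Finally, for $\alpha>1$ we prove that the gradient flow of a deep NN nevertheless reaches zero loss on any pairwise non-parallel inputs, on a time scale polynomial in $\log n$.
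\end{abstract}

\section{Introduction}

The large-width theory of deep neural networks (NNs) with Gaussian weights rests on two limit theorems. At initialization, the NN converges to a Gaussian process \citep{neal,matthews}. During training, its gradient with respect to the weights hardly changes, so that gradient descent reduces to regression with the neural tangent kernel (NTK) \citep{jacot,arora} and reaches zero loss \citep{du,allenzhu}. \citet{chizat} called this behaviour lazy training, and traced it to the scaling of the output.

\citet{neal} also suggested using weights with a symmetric $\alpha$-Stable distribution, $0<\alpha<2$, in the hope that individual neurons would represent features even at infinite width. For sub-linear activation functions, the limit of such Stable NNs at initialization is well understood \citep{ffp20,ffp21,jung,soto}. \citet{bff} showed that the scaling depends on the growth of the activation function, and that linear growth costs a logarithmic factor in every layer. For the ReLU $\tau(z)=\max(z,0)$, the NN with $L$ hidden layers of width $n$ is therefore
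\begin{equation}\label{eq:intro}
g^1=W^0x,\qquad g^{l+1}=\frac{W^l\tau(g^l)}{(n\log n)^{1/\alpha}},\qquad f(x)=g^{L+1}\in\R .
\end{equation}

Much less is known about training. For $L=1$, \citet{ffp22} proved that the NTK at initialization converges to a random Stable kernel, and that gradient flow fits linearly independent inputs. They left open the equivalence between training and regression with this kernel, and the extension to deep NNs whose widths grow jointly. \citet{bff} close by asking which scaling gives lazy training, especially when $\alpha\le1$. We address these three questions.

\subsection{Our contributions}

Our main result, Theorem \ref{thm:main}, is the infinitely wide limit of gradient descent on all the weights of \eqref{eq:intro}. After $t$ steps, the NN converges in distribution to
\[
\Phi_t(x)=\ip{A+Tv_0(t)}{\psi(x)}+\sum_{I,s}s\,S_{I,s}\,\tau\big(\ip{v_{I,s}(t)}{x}\big),\qquad \psi(x)=(\tau(x),\tau(-x)).
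\]
The sum is finite: there is one neuron for each activation pattern $I$ on the training inputs and each sign $s$. The coefficients $A,T,S$ are independent Stable random variables (RVs). The vectors $v_0,v_{I,s}$ start from zero and follow an explicit recursion, so the features are learned entirely from the data. Up to a rescaling of the output and of the step size, the limit is the same for every $L$. The theorem concerns ordinary gradient descent if $\alpha<1$ or $L=1$. In the other cases we add a vanishing noise to the pre-activations.

The logarithm in \eqref{eq:intro} is responsible for this behaviour. The output depends on the most influential first-layer neurons with coefficients of order $(\log n)^{-1/\alpha}$. To fit the data, these neurons must travel a distance of order $(\log n)^{1/\alpha}$, which is much larger than their initial size. Accordingly, no scaling of \eqref{eq:intro} is lazy (Theorem \ref{thm:notlazy}). If only the change of the output is amplified, by a factor $\lambda_n\ge1$, the limit is still $\Phi_t$ for $\lambda_n\ll(\log n)^{1/\alpha}$, and is kernel regression for $\lambda_n\gg(\log n)^{1/\alpha}$. Laziness is not needed for successful training: for $\alpha>1$, the gradient flow of a deep NN reaches zero loss on any pairwise non-parallel inputs (Theorem \ref{thm:global}). Theorems \ref{thm:notlazy} and \ref{thm:global} involve no noise.

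The closest earlier work is \citet{ffp22}. Feature-learning limits for a fixed number of steps were obtained for deep Gaussian NNs by \citet{yanghu}. \citet{caron} combined feature learning and global convergence in shallow NNs with unequal, deterministic scalings of the neurons. In shallow ReLU NNs, the grouping of neurons into finitely many directions is known for small initializations \citep{maennel,boursier} and for stationary laws of stochastic gradient descent \citep{liang}.

Our proofs describe the NN through a Poisson collection of disjoint paths with large weights. The main difficulty is that for $\alpha\ge1$ the remaining paths are negligible only because of cancellations, and these must survive training. We use the layer-by-layer contraction argument of \citet{bartlett}, the splitting of Rademacher sums of \citet{ms}, and the principle that noise limits the effect of adaptive choices \citep{dwork}.

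\subsection{Organization of the paper}

Section \ref{sec:main} treats, in order, the NN at initialization, the limit of gradient descent, the gradient flow, and some examples. Section \ref{sec:disc} discusses what remains open. The Appendix states the classical results that we use, and proves the cancellation estimate for $\alpha\ge1$.

\section{Main results}\label{sec:main}

We fix $\alpha\in(0,2)$, the depth $L\ge1$, and data $(x_b,y_b)\in\R^d\times\R$, $b=1,\dots,k$. All inputs are non-zero, and limits are as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_q$ for the $\ell^q$ quasi-norm of the entries. The symbols $O_P$ and $o_P$ refer to $\|\cdot\|$, ``w.h.p.'' means with probability tending to one, and $C$ denotes constants independent of $n$. The law $S_\alpha(\sigma)$ has characteristic function $e^{-\sigma^\alpha|t|^\alpha}$. If $w\sim S_\alpha(1)$, then $|w|$ has a bounded positive density, asymptotic to $\alpha C_\alpha t^{-\alpha-1}$, where $C_\alpha=\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2$. Set
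\[
\ep=(\log n)^{-1/\alpha},\qquad c=\ep\, n^{-1/\alpha}.
\]

The initial weights $W^0\in\R^{n\times d}$, $W^1,\dots,W^{L-1}\in\R^{n\times n}$ and $W^L\in\R^{1\times n}$ have iid $S_\alpha(1)$ entries, and $u_j$ is the $j$-th row of $W^0$. Training adds a displacement $\Delta=(\Delta^0,\dots,\Delta^L)$. The NN is
\begin{equation}\label{eq:nn}
g^1=(W^0+\Delta^0)x+z^1,\quad h^l=\tau(g^l),\quad g^{l+1}=c(W^l+\Delta^l)h^l+z^{l+1},\quad f(\Delta;x)=g^{L+1}.
\end{equation}
Here $z^{L+1}=0$ and $(z^1,\dots,z^L)=\sigma_n\zeta$, where $\zeta$ is an independent standard Gaussian vector and $\sigma_n\to0$. For $\sigma_n=0$ this is \eqref{eq:intro}; for $\sigma_n>0$ the units are noisy rectifiers, in the spirit of \citet{nair}. The \emph{gates} are $D_l=\mathrm{diag}(\one\{g^l_j>0\})$. Define row vectors by $\delta^{L+1}=1$ and $\delta^l=c\,\delta^{l+1}(W^l+\Delta^l)D_l$. The blocks of the gradient are
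\begin{equation}\label{eq:grad}
\nabla_0f=(x\,\delta^1)^{\top},\qquad \nabla_lf=(c\,h^l\delta^{l+1})^{\top}\quad(1\le l\le L).
\end{equation}
For $p\in\R^{nL}$, the \emph{shifted NN} is \eqref{eq:nn} with $\Delta=0$ and with $z^l+p^l$ in place of $z^l$, $l\le L$. We mark its quantities by $[p]$. The hidden layers of \eqref{eq:nn} are those of the shifted NN with
\begin{equation}\label{eq:shift}
p^1=\Delta^0x,\qquad p^{l+1}=c\,\Delta^lh^l .
\end{equation}

\begin{definition}[Limiting RVs]\label{def:limit}
Let $\mu=(C_\alpha/2)^L$. For $i\le d$ and $s=\pm1$ let $\psi_{i,s}(x)=\tau(sx^{(i)})$, where $x^{(i)}$ is the $i$-th coordinate of $x$. The \emph{pattern} of $u\in\R^d$ is $\{b:\ip u{x_b}>0\}$. Let $P_I$ be the probability that $u_1$ has pattern $I$; the index $I$ ranges over the non-empty sets with $P_I>0$. Let $A_{i,s},T_{i,s},S_{I,s}$ be independent, with $A_{i,s}\sim S_\alpha(\mu^{1/\alpha})$ and
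\[
\E e^{-tT_{i,s}}=e^{-\mu\Gamma(1-\alpha/2)t^{\alpha/2}},\qquad
\E e^{-tS_{I,s}}=e^{-P_I\mu\Gamma(1-\alpha/2)t^{\alpha/2}} .
\]
We regard $T$ as a diagonal matrix, and define the Stable NTK by
\[
\Theta_{ab}=\ip{\psi(x_a)}{T\psi(x_b)}+\ip{x_a}{x_b}\sum_{I\ni a,b}(S_{I,+}+S_{I,-}).
\]
\end{definition}

\subsection{Deep Stable NNs: heavy paths and asymptotics at initialization}

Number the layers from $0$ (the input coordinates) to $L+1$ (the output). A \emph{path} $\pi$ of type $(l,m)$, $l<m$, picks one unit in each of the layers $l,\dots,m$. It has $e(\pi)=m-l$ edges and visits $\nu(\pi)$ hidden units. Two paths \emph{meet} if they share a hidden unit. Let $w_\pi$ be the product of the initial weights along $\pi$, and set
\[
\hat w_\pi=n^{-\nu(\pi)/\alpha}\ep^{\,e(\pi)-1}w_\pi .
\]
The RV $|w|^\alpha$ is stochastically dominated by $C/U$ with $U$ uniform on $(0,1)$, so $\PP(|w_\pi|^\alpha>t)\le Ct^{-1}(1+\log_+t)^{e(\pi)-1}$. Summing over paths gives $\max_\pi|\hat w_\pi|=O_P(1)$ and, for $\gamma\le1$ and $q>\alpha$,
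\begin{equation}\label{eq:count}
\E\,\#\{\pi:|\hat w_\pi|>\gamma\}\le C\gamma^{-\alpha},\qquad
\E\sum_\pi|\hat w_\pi|^q\one\{|\hat w_\pi|\le\gamma\}\le C\gamma^{q-\alpha}.
\end{equation}
In particular $\sum_\pi\hat w_\pi^2=O_P(1)$. If $\varrho$ is the initial piece of $\pi$ that ends at an interior unit, the \emph{height} $\chi$ of that unit is defined by $|w_\varrho|^\alpha=n^{\nu(\varrho)-1+\chi}$. The \emph{class} of a path records its type, the signs of its edges, and its input coordinate if it starts in layer $0$.

\begin{lemma}[Heavy paths]\label{lem:paths}
(i) The point processes $\{|\hat w_\pi|\}$ of the different classes converge jointly, on $(0,\infty]$, to independent Poisson processes. For a class with $e$ edges, the limit has on average $(C_\alpha/2)^e\gamma^{-\alpha}$ points above $\gamma$. If each path of type $(1,L+1)$ is marked by the row $u_j$ of its first unit, the limit has independent marks distributed as $u_1$.

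(ii) There are $\gamma_n,\kappa_n\to0$, both at least $1/\log\log n$, with the following property. Call $\pi$ \emph{heavy} if $|\hat w_\pi|>\gamma_n$, and \emph{light} otherwise. W.h.p.\ all heights of heavy paths lie in $[\kappa_n,1-\kappa_n]$, and no two heavy paths meet. If $\alpha<1$, then w.h.p.\ for every heavy $\pi$ the sum of $|\hat w_{\pi'}|$ over the paths $\pi'$ that meet $\pi$ without containing it is at most $n^{-\kappa_n/8}$.
\end{lemma}

\begin{proof}
The density of $\log|w|^\alpha$ is at most $Ce^{-t}$ on $\R$, and is asymptotic to $C_\alpha e^{-t}$ at $+\infty$. The map from these variables, for the $e$ edges of $\pi$, to the $e-1$ heights and $\log|\hat w_\pi|^\alpha$ is affine, with Jacobian $(\log n)^{1-e}$. Hence $n^{\nu(\pi)}$ times the joint density of the heights and $|\hat w_\pi|$, at $(\chi,t)$, is at most $Ct^{-\alpha-1}$. It converges to $\alpha C_\alpha^et^{-\alpha-1}$ for $\chi\in(0,1)^{e-1}$, because all the edge weights then diverge.

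Fix $\gamma,\kappa\in(0,1/2)$. Suppose that $\gamma<|\hat w_\pi|\le1/\ep$, and let $\varrho$ be a piece of $\pi$. Up to a factor $n^{o(1)}$,
\begin{equation}\label{eq:pieces}
\frac{|w_\varrho|^\alpha}{n^{\nu(\varrho)}}=
\begin{cases}
n^{\chi-1}&\text{if $\varrho$ is initial and ends at height $\chi$},\\
n^{-\chi}&\text{if $\varrho$ is final and starts at height $\chi$},\\
n^{\chi'-\chi-1}&\text{if $\varrho$ runs from height $\chi$ to height $\chi'$}.
\end{cases}
\end{equation}
W.h.p.\ all paths have $|\hat w|\le1/\ep$, and then \eqref{eq:pieces} forces the heights of $\pi$ into $[-\kappa,1+\kappa]$. Call $\pi$ \emph{regular} if $\gamma<|\hat w_\pi|\le1/\ep$ and its heights lie in $[\kappa,1-\kappa]$. By the density bound, all paths with $|\hat w_\pi|>\gamma$ are regular, except with probability $C\kappa\gamma^{-\alpha}+o(1)$.

Condition on the weights of a regular $\pi$, and let $\pi'$ meet $\pi$ without containing it. Their common hidden units lie on maximal common pieces $\varrho$, possibly single units, which are proper pieces of $\pi$. Each has $|w_\varrho|^\alpha\le n^{\nu(\varrho)-\kappa/2}$. The other edges of $\pi'$ are independent of the conditioning, and have finite moments of order $q=\alpha(1-\kappa/(8L))$. There are at most $Cn^m$ paths $\pi'$ with $m$ hidden units outside $\pi$. Therefore
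\begin{equation}\label{eq:overlap}
\E\sum_{\pi\ \mathrm{regular}}\ \sum_{\pi'}|\hat w_{\pi'}|^q\le C_{\gamma,\kappa}\max_{m\le L}n^{m-(q/\alpha)(m+\kappa/2)}\le C_{\gamma,\kappa}n^{-\kappa/4}.
\end{equation}
Of two distinct paths, at least one does not contain the other. So the expected number of pairs of regular paths that meet tends to zero.

The weights and the mark of a path are independent of those of all the paths that do not meet it. Apply Theorem \ref{thm:agg} to the events that $\pi$ is regular and that its class, modulus and mark fall in a given cell of a finite partition. We have $b_1=O(1/n)$, and we have just shown that $b_2\to0$. The limiting intensity follows from the first paragraph, and letting $\kappa\to0$ proves (i). For (ii), take $\kappa=\gamma^{1+\alpha}$ and let $\gamma\to0$ slowly enough. The last claim follows from \eqref{eq:overlap} and Markov's inequality, since $q<1$ when $\alpha<1$.
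\end{proof}

Let $D_\pi$ be the product of the gates at the interior units of $\pi$. Let $M^{l,m}$ be the matrix whose $(j,i)$ entry is $\sum\hat w_\pi D_\pi$, summed over the paths from unit $i$ of layer $l$ to unit $j$ of layer $m$. Let $H^{l,m}$ be the same sum restricted to heavy paths. For $(l,m)\neq(0,L+1)$ each entry of $H^{l,m}$ contains at most one path w.h.p., so $\|H^{l,m}\|=O_P(1)$ uniformly in the gates. Put $n_m=n$ for $m\le L$, and $n_{L+1}=1$. In the shifted NN, for $1\le l<m$,
\begin{equation}\label{eq:jac}
n_m^{-1/\alpha}\,\partial g^m/\partial p^l=\ep\,M^{l,m}D_l .
\end{equation}

Call a path \emph{open} if all its edges between two hidden layers are positive. The heavy open paths define three objects, whose unspecified entries are zero:
\begin{itemize}
\item $A^n_{i,s}$ is the sum of $s\hat w_\pi$ over those from input $i$ to the output whose first edge has sign $s$;
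\item $B_{j,(i,s)}=|\hat w_\pi|$ if one of them, with first sign $s$, runs from input $i$ to unit $j$ of layer $L$;
\item $\xi_j=\hat w_\pi$ if one of them runs from unit $j$ of layer $1$ to the output.
\end{itemize}
Let $T^n=B^\top B$, which is diagonal w.h.p. Let $S^n_{I,s}$ be the sum of $\xi_j^2$ over those $j$ for which $u_j$ has pattern $I$ and $\xi_j$ has sign $s$. The next lemma shows that a heavy path transmits its signal essentially undisturbed, under every shift of polylogarithmic size.

\begin{lemma}[Heavy paths under shifts]\label{lem:wires}
Fix $x$ and $a>0$. There is $C$ such that w.h.p., simultaneously for all $\|p\|\le\ep^{-a}$, the shifted NN has the following properties.

(i) $\|c\,h^l\|\le\ep^{-C}$ for all $l\le L$.

(ii) If $i\to j$ is an edge of a path with $|\hat w_\pi|\ge\ep^a$, the pre-activation of $j$ differs by at most $\ep^{-C}$ from the term contributed by $i$.

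(iii) $H^{0,L+1}x=\ip{A^n}{\psi(x)}$ and $\tau(H^{0,L}x)=B\psi(x)$. Moreover $(H^{1,L+1}D_1)_j=\xi_j\one\{g^1_j>0\}$, unless $0<g^1_j<\ep^a$.
\end{lemma}

\begin{proof}
Let $q=\alpha/2$, let $Z\in\R^n$ be an independent vector with iid $S_\alpha(1)$ entries, and put
\[
Q_l=\E_Z\sup_{\|p\|\le\ep^{-a}}|c\ip Z{h^l[p]}|^q .
\]
Apply Theorem \ref{thm:lt} to the signs of $Z$. It allows us to replace $h^l$ by $g^l=cW^{l-1}h^{l-1}+z^l+p^l$, at the cost of a constant factor. Given $Z$, the vector $(W^{l-1})^\top Z$ has iid $S_\alpha(\|Z\|_\alpha)$ entries, and is independent of the function $h^{l-1}[\cdot]$. By Lemma \ref{lem:weak}(iii), $\E\|cZ\|^q\le\E\|cZ\|_\alpha^q\le C$. Hence $\E Q_l\le C(\E Q_{l-1}+\ep^{-aq})$, with $Q_0=\|x\|_\alpha^q$. So w.h.p.\ $Q_l\le\ep^{-aq-1}$ for all $l$. By stability, $\|ch^l[p]\|^q\le\|ch^l[p]\|_\alpha^q\le CQ_l$, which proves (i).

For (ii), let $i$ be in layer $l\ge1$. Condition on $\zeta$, on $W^0,\dots,W^{l-1}$ and on the weights along $\pi$. The entries $W^l_{ji'}$ with $i'\ne i$ keep their law. A sum with its $i$-th term removed is the average of the full sum and of the sum with that term negated. Therefore the conditional mean of $\sup_p|c\sum_{i'\ne i}W^l_{ji'}h^l_{i'}[p]|^q$ is at most $2Q_l$. For $l=0$ the corresponding mean is bounded. By \eqref{eq:count}, the expected number of paths concerned is at most $C\ep^{-a\alpha}$. Markov's inequality and a union bound give (ii), since the entries of $z$ are at most $\log n$ in modulus w.h.p.

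For (iii), let a heavy path start with the signal $\varsigma$, which is an input coordinate or an entry of $h^1$. If $\varsigma=0$ the path contributes nothing, so assume $|\varsigma|\ge\ep^a$. The signal carried by the path alone to an interior unit of height $\chi$ has modulus at least $n^{\chi/\alpha}\ep^{a+L}$. This exceeds every power of $1/\ep$, because $\chi\ge1/\log\log n$. By (ii) and induction along the path, if all earlier gates equal one, the pre-activation of the unit is $1+o(1)$ times that signal. Thus $D_\pi=1$ exactly when $\varsigma w_\varrho>0$ for every initial piece $\varrho$ that ends at an interior unit. The three identities follow.
\end{proof}

\begin{theorem}[Deep Stable NN at initialization]\label{thm:init}
$(A^n,T^n,S^n)$ converges in distribution to $(A,T,S)$. For $\Delta=0$ and each $x$, we have $n^{-1/\alpha}g^l=O_P(1)$ and $\delta^l=O_P(\ep)$ for $l\le L$. Moreover, up to errors $o_P(1)$,
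\[
f(0;x)=\ip{A^n}{\psi(x)},\qquad n^{-1/\alpha}h^L=B\psi(x),\qquad \ep^{-1}\delta^1=\big(\xi_j\one\{\ip{u_j}x>0\}\big)_j .
\]
Consequently the matrix $\ep^{-2}\ip{\nabla f(0;x_a)}{\nabla f(0;x_b)}$ converges in distribution to $\Theta$.
\end{theorem}

\begin{proof}
Restricted to $|\hat w_\pi|>\gamma$, the sums $A^n,T^n,S^n$ converge by Lemma \ref{lem:paths}(i). The remainders are small by \eqref{eq:count}; for $A^n$ we use that the last edges of disjoint paths have independent signs. The limits are the Poisson series of the laws in Definition \ref{def:limit} \citep[Section 1.4]{st}.

Now condition on $\zeta$ and on the moduli of all weights. For fixed coefficients $a_\pi$, indexed by the paths of one type that end at a given unit,
\begin{equation}\label{eq:orth}
\E\Big(\sum_\pi a_\pi\,\mathrm{sign}(w_\pi)D_\pi\Big)^2\le\sum_\pi a_\pi^2 .
\end{equation}
Indeed, the signs of the last edges are independent of everything else in the sum. So the expectation splits over the penultimate units, and we may drop their gates and repeat. The same argument applies if $D_\pi$ includes the gate of the first unit. By \eqref{eq:orth} and \eqref{eq:count}, $M^{l,m}-H^{l,m}=o_P(1)$ for every type. By the same bounds, the terms containing $z$ are $o_P(1)$ in the identity
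\[
n_m^{-1/\alpha}g^m=M^{0,m}x+\ep\sum_{0<l<m}M^{l,m}D_lz^l+n_m^{-1/\alpha}z^m .
\]
Also $\delta^l=\ep M^{l,L+1}D_l$. We conclude by Lemma \ref{lem:wires}(iii). For $\delta^1$, note that on the paths with $|\hat w_\pi|>\gamma$ the quantity $g^1_j=\ip{u_j}x+o_P(1)$ is bounded away from zero in probability, while the other paths contribute $O_P(\gamma^{1-\alpha/2})$. Finally, the blocks $\nabla_lf$ with $0<l<L$ are $O_P(\ep^2)$ by \eqref{eq:grad}, and the two remaining blocks give the two terms of $\Theta$.
\end{proof}

For $L=1$ the limits of the output and of the NTK are due to \citet{ffp22}. The constant $C_\alpha/2$ per layer agrees with their Theorem 1. The constant in \citet{bff} has an extra factor $\alpha$, which disappears when the logarithm in the tail is evaluated at $n^{1/\alpha}$ rather than at $n$.

\subsection{Deep Stable NNs: large-width asymptotics of gradient descent}

After training the gates depend on the signs of all the weights, and \eqref{eq:orth} is no longer available. In this subsection we assume:
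\begin{equation}\label{eq:N}
\text{if $\alpha\ge1$ and $L\ge2$, then $\sigma_n\ge\ep^{\varkappa}$ for some $\varkappa>0$ with $2(1+\varkappa)(\alpha-1)<\alpha$.}\tag{N}
\end{equation}
Such a $\varkappa$ exists because $\alpha<2$. If $\alpha<1$ or $L=1$, then $\sigma_n=0$ is allowed.

Let $\mathcal G$ be a $\sigma$-field that contains the initial weights and is independent of $\zeta$. A shift $p$ is \emph{predictable} if each $p^l$ is measurable with respect to $\mathcal G$ and $\zeta^1,\dots,\zeta^{l-1}$.

\begin{lemma}[Light paths under shifts]\label{lem:light}
Let $p$ be predictable, with $\|p^l\|\le R:=\ep^{-1}\log\log n$ for all $l$. For $1\le l<m\le L+1$,
\[
\|(M^{l,m}-H^{l,m})[p]\|+\int_0^1\|(M^{l,m}-H^{l,m})[\vartheta p]\|\,d\vartheta=o_P(1).
\]
\end{lemma}

\begin{proof}
If $\alpha<1$, the norms are at most $\sum_{\rm light}|\hat w_\pi|$. If $L=1$, the paths concerned are single edges, and the norms are at most $(\sum_{\rm light}\hat w_\pi^2)^{1/2}$. Both bounds are $o_P(1)$ by \eqref{eq:count}. The remaining case is proved in the Appendix.
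\end{proof}

Let $V_1$ and $V_L$ be the sets of first and last units of the heavy paths of type $(1,L)$. They are empty if $L=1$.

\begin{lemma}[The displaced NN]\label{lem:displaced}
Let $\Delta$ be $\mathcal G$-measurable with $\ep\Delta=O_P(1)$. Suppose that the restrictions of $\ep\Delta^0$ to the rows in $V_1$, and of $\ep\Delta^L$ to the entries in $V_L$, are $o_P(1)$. Fix $x$, and let $p$ be given by \eqref{eq:shift}. Then $p=O_P(1/\ep)$, $\nabla_lf=O_P(\ep^2)$ for $0<l<L$, and
\begin{gather}
n^{-1/\alpha}h^L=B\psi(x)+o_P(1),\qquad \ep^{-1}\delta^1=(H^{1,L+1}D_1)[p]+o_P(1),\label{eq:blocks}\\
f(\Delta;x)-f(0;x)=\ep\Delta^LB\psi(x)+\int_0^1(H^{1,L+1}D_1)[\vartheta p]\;\ep\Delta^0x\;d\vartheta+\ep\|\Delta\|\,o_P(1).\label{eq:incr}
\end{gather}
\end{lemma}

\begin{proof}
The shifted NN is piecewise linear in $p$. So \eqref{eq:jac} gives, with $p^{L+1}=0$,
\begin{equation}\label{eq:forward}
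n_m^{-1/\alpha}(g^m[p]-g^m[0])=n_m^{-1/\alpha}p^m+\sum_{0<l<m}\int_0^1(M^{l,m}D_l)[\vartheta p]\;\ep p^l\,d\vartheta .
\end{equation}
Lemma \ref{lem:light} applies to the predictable shift with blocks $p^l\one\{\|p^l\|\le R\}$. We have $\ep p^1=O_P(1)$. Suppose that $\ep p^l=O_P(1)$ for $l\le m$, where $m\le L$. Then w.h.p.\ the truncation does not affect the first $m$ layers. By \eqref{eq:forward} and Theorem \ref{thm:init}, $c\,h^m=O_P(\ep)$, and so $p^{m+1}=\|\Delta\|\,O_P(\ep)$. By induction these bounds hold for all $m$, and w.h.p.\ the truncation has no effect.

It follows that the terms with $l\ge2$ in \eqref{eq:forward} are $\ep\|\Delta\|\,O_P(\ep)$. For $m=L\ge2$ the term with $l=1$ is $o_P(1)$, because the non-zero columns of $H^{1,L}$ lie in $V_1$. As $\tau$ is Lipschitz, this proves the first part of \eqref{eq:blocks}. The case $m=L+1$ then gives \eqref{eq:incr}, because $f(\Delta;x)=g^{L+1}[p]+c\Delta^Lh^L$.

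Iterating the recursion for $\delta^l$ gives, with all gates evaluated at $p$,
\begin{equation}\label{eq:backward}
\ep^{-1}\delta^l=\Big(M^{l,L+1}+\sum_{l<m\le L}\delta^{m+1}\ep\Delta^mD_mM^{l,m}+n^{-1/\alpha}\delta^{l+1}\Delta^l\Big)D_l .
\end{equation}
Downward induction yields $\delta^l=O_P(\ep)$ for $l\le L$, and hence the bound on $\nabla_lf$. Take $l=1$ in \eqref{eq:backward}. The last term and the terms with $m<L$ are $o_P(1)$. So is the term with $m=L$, because the non-zero rows of $H^{1,L}$ lie in $V_L$. This proves the second part of \eqref{eq:blocks}.
\end{proof}

To locate the lazy regime, we allow an amplification $\lambda_n\ge1$ and train the model
\[
F(\Delta;x)=f(0;x)+\lambda_n\big(f(\Delta;x)-f(0;x)\big).
\]
The choice $\lambda_n=1$ is the NN itself. Put $\rho_n=\lambda_n\ep$, fix $\eta>0$, and write $F_t(x)=F(\Delta(t);x)$. Gradient descent on the squared loss is
\begin{equation}\label{eq:gd}
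\Delta(0)=0,\qquad\Delta(t+1)=\Delta(t)-\frac{\eta}{\rho_n^2}\sum_b\big(F_t(x_b)-y_b\big)\nabla F(\Delta(t);x_b).
\end{equation}
One independent copy of $\zeta$ is used for each pair $(t,x)$. For $\lambda_n=1$ the learning rate is $\eta(\log n)^{2/\alpha}$, of the same order as in \citet{ffp22}.

\begin{definition}[Limiting dynamics]\label{def:dyn}
Let $v_0(0)=0\in\R^{2d}$ and $v_{I,s}(0)=0\in\R^d$. Define
\begin{align*}
\Phi_t(x)&=\ip{A+Tv_0(t)}{\psi(x)}+\sum_{I,s}s\,S_{I,s}\,\tau\big(\ip{v_{I,s}(t)}x\big),\\
v_0(t+1)&=v_0(t)-\eta\sum_b(\Phi_t(x_b)-y_b)\,\psi(x_b),\\
v_{I,s}(t+1)&=v_{I,s}(t)-\eta s\sum_b(\Phi_t(x_b)-y_b)\,G_{I,s,b}(t)\,x_b,
\end{align*}
where $G_{I,s,b}(0)=\one\{b\in I\}$, and $G_{I,s,b}(t)=\one\{\ip{v_{I,s}(t)}{x_b}>0\}$ for $t\ge1$.
\end{definition}

Call the data \emph{generic} if $\sum_aN_ay_a\ip{x_a}{x_b}\ne0$ for every $b$ and every non-zero vector $N$ of non-negative integers. This holds for Lebesgue-almost every data set.

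\begin{theorem}[Infinitely wide limit of gradient descent]\label{thm:main}
Let $\alpha\in(0,2)$, $L\ge1$ and $\eta>0$, and assume \eqref{eq:N}.

(i) Suppose that $\lambda_n(\log n)^{-1/\alpha}\to0$, for instance $\lambda_n=1$, and that the data are generic. Then the finite-dimensional distributions of $(F_t(x))_{t,x}$ converge to those of $(\Phi_t(x))_{t,x}$.

(ii) Suppose that $\lambda_n(\log n)^{-1/\alpha}\to\infty$. Then $\nabla f(\Delta(t);x_b)-\nabla f(0;x_b)=o_P(\ep)$ for all $t$ and $b$. The residuals $(F_t(x_b)-y_b)_b$ converge in distribution, jointly in $t$, to $(\mathrm{Id}-\eta\Theta)^t(\Phi_0(x_b)-y_b)_b$.
\end{theorem}

\begin{proof}
We prove (i) in four steps, and then indicate the changes for (ii).

\emph{Step 1: the limit avoids the kink of $\tau$.} Fix $t\ge1$, and freeze the gates $G(t')$, $1\le t'<t$, at arbitrary values in $\{0,1\}$. Then $\ip{v_{I,s}(t)}{x_b}$ is a polynomial in $(A,T,S)$. Its value at the origin is $\eta s\sum_aN_ay_a\ip{x_a}{x_b}$, where $N_a=\sum_{t'<t}G_{I,s,a}(t')$. This value is not zero, because $I$ is not empty and the data are generic. There are finitely many choices of gates, and $(A,T,S)$ has a density. So almost surely no $\ip{v_{I,s}(t)}{x_b}$ with $t\ge1$ vanishes, and the recursion is continuous at $(A,T,S)$.

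Let $v^n,G^n,\Phi^n$ be given by the same recursion with $(A^n,T^n,S^n)$ in place of $(A,T,S)$. By Theorem \ref{thm:init}, $(v^n,\Phi^n)$ converges in distribution to $(v,\Phi)$, and $1/\ip{v^n_{I,s}(t)}{x_b}=O_P(1)$ for $t\ge1$. It is therefore enough to show that $F_t(x)=\Phi^n_t(x)+o_P(1)$.

\emph{Step 2: the induction hypothesis.} Put $\hat\Delta=\rho_n\Delta$. Then \eqref{eq:gd} reads
\begin{equation}\label{eq:gdhat}
\hat\Delta(t+1)=\hat\Delta(t)-\eta\sum_b(F_t(x_b)-y_b)\,\ep^{-1}\nabla f(\Delta(t);x_b).
\end{equation}
Let $I_j$ be the pattern of $u_j$ and $s_j$ the sign of $\xi_j$, and set $v^n_{\emptyset,s}=0$ and $G^n_{\emptyset,s,b}=0$. We prove by induction on $t$ that, up to errors $o_P(1)$ in Frobenius norm,
\begin{equation}\label{eq:ind}
\hat\Delta^0(t)=\big(|\xi_j|\,v^n_{I_j,s_j}(t)\big)_j,\qquad \hat\Delta^l(t)=0\ \ (0<l<L),\qquad\hat\Delta^L(t)=(Bv^n_0(t))^\top .
\end{equation}
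This is true for $t=0$. Assume it up to time $t$. Since heavy paths do not meet, $\xi$ vanishes on $V_1$, and the rows of $B$ vanish on $V_L$. As $\ep\Delta=\hat\Delta/\lambda_n$, Lemma \ref{lem:displaced} applies to $\Delta(t)$. We also use Lemma \ref{lem:wires}(iii) with some $a>1$, chosen larger than $\varkappa$ when \eqref{eq:N} requires noise.

Call $j$ a \emph{$\gamma$-unit} if it starts a path of type $(1,L+1)$ with $|\hat w_\pi|>\gamma$. The other coordinates of $H^{1,L+1}$ and of $\xi$ have norm $O_P(\gamma^{1-\alpha/2})$, uniformly in the gates. By the Cauchy--Schwarz inequality, and by letting $\gamma\to0$ after $n\to\infty$, it suffices to treat the $\gamma$-units in \eqref{eq:blocks} and \eqref{eq:incr}. Their number is $O_P(1)$. For these units, $\|u_j\|$ and $1/\ip{u_j}x$ are $O_P(1)$, and $z^1_j=o_P(1)$.

\emph{Step 3: the output at time $t$.} Multiply \eqref{eq:incr} by $\lambda_n$. The first term is $\ip{T^nv^n_0(t)}{\psi(x)}+o_P(1)$. Put $d_j=(\hat\Delta^0(t)x)_j$, so that $g^1_j[\vartheta p]=g^1_j[0]+\vartheta d_j/\rho_n$. In the integral, the values of $\vartheta$ with $0<g^1_j[\vartheta p]<\ep^a$ contribute at most $|\hat w_\pi|\rho_n\ep^a$. By Lemma \ref{lem:wires}(iii), the contribution of a $\gamma$-unit is therefore
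\[
\xi_j\Big(\tau\big(\rho_ng^1_j[0]+d_j\big)-\tau\big(\rho_ng^1_j[0]\big)\Big)+o_P(1)
=s_j\xi_j^2\,\tau\big(\ip{v^n_{I_j,s_j}(t)}x\big)+o_P(1),
\]
where we used $\rho_n\to0$. Summing over $j$ and adding $f(0;x)$ gives $F_t(x)=\Phi^n_t(x)+o_P(1)$.

\emph{Step 4: the gradient at time $t$.} We claim that w.h.p., at the input $x_b$, every $\gamma$-unit satisfies
\begin{equation}\label{eq:gate}
(H^{1,L+1}D_1)_j=\xi_jG^n_{I_j,s_j,b}(t).
\end{equation}
For $t=0$ this follows from Lemma \ref{lem:wires}(iii). For $t\ge1$ there are three cases.

Suppose that the path of $j$ is open and $I_j\ne\emptyset$. Then $\rho_ng^1_j=|\xi_j|\ip{v^n_{I_j,s_j}(t)}{x_b}+o_P(1)$, and \eqref{eq:gate} follows from Step 1.

Suppose that the path is open and $I_j=\emptyset$. Then w.h.p.\ the unit has been inactive on every training input at every step, and its row has not moved. Both sides of \eqref{eq:gate} are zero.

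Suppose that the path is not open, so that $\xi_j=0$ and $L\ge2$. We must exclude $0<g^1_j<\ep^a$. If $\alpha\ge1$, this event has conditional probability at most $\ep^a/\sigma_n\to0$. If $\alpha<1$, we show by induction over the steps that row $j$ of $\Delta^0$ is $o_P(1)$. If this holds at some step, then $g^1_j$ is bounded away from zero in probability, and the heavy path contributes nothing to $\delta^1_j$. The moduli $|\hat w_{\pi'}|$ of all the other paths that start at $j$ sum to at most $n^{-\kappa_n/8}$, by Lemma \ref{lem:paths}(ii). So \eqref{eq:backward} gives $\ep^{-1}\delta^1_j=o_P(\ep)$, and the row moves by $o_P(\ep/\rho_n)=o_P(1)$.

This proves \eqref{eq:gate}. Inserting Step 3, \eqref{eq:gate} and Lemma \ref{lem:displaced} in \eqref{eq:gdhat} gives \eqref{eq:ind} at time $t+1$. Part (i) follows.

For (ii), keep the gates $G$ at their initial values, and replace $\tau(\ip{v_{I,s}}{x_b})$ by $\one\{b\in I\}\ip{v_{I,s}}{x_b}$ in Definition \ref{def:dyn}. This recursion is continuous in $(A,T,S)$, and it multiplies the residual by $\mathrm{Id}-\eta\Theta$ at each step. Step 2 is unchanged. As $\rho_n\to\infty$, every $\gamma$-unit has $g^1_j[\vartheta p]=\ip{u_j}{x_b}+o_P(1)$, uniformly in $\vartheta$. Hence w.h.p.\ $(H^{1,L+1}D_1)_j[\vartheta p]=\xi_j\one\{b\in I_j\}$ for all $\vartheta$, which gives Steps 3 and 4 at once. By \eqref{eq:blocks}, it also shows that the gradient changes by $o_P(\ep)$.
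\end{proof}

\subsection{Deep Stable NNs: gradient flow}

From now on $\sigma_n=0$. Write $r_b(t)=f(\Delta(t);x_b)-y_b$. A \emph{gradient flow} is a locally absolutely continuous curve with $\Delta(0)=0$ and $\dot\Delta=-\sum_br_bJ_b$ almost everywhere. Here $J_b(t)$ is a convex combination of gradients \eqref{eq:grad} at $x_b$, in which the gate of a vanishing pre-activation may take any value in $[0,1]$. This includes the Clarke subgradient flows of the loss \citep{bolte}. An absolutely continuous function has zero derivative at almost every point where it vanishes. Hence, almost everywhere,
\begin{equation}\label{eq:energy}
\dot r_b=\ip{J_b}{\dot\Delta},\qquad \frac12\frac d{dt}\|r\|^2=-\|\dot\Delta\|^2 .
\end{equation}

Since $\tau$ is positively homogeneous, changing the scaling factor of any layer multiplies the output by a constant. For the flow, this is equivalent to rescaling the labels and the time. The next theorem allows arbitrary labels, so it covers every scaling. It says that the gradient changes before the residual does.

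\begin{theorem}[No scaling is lazy]\label{thm:notlazy}
Let $\alpha\in(0,2)$ and $L\ge1$. Let the inputs be pairwise non-parallel, and let the labels be deterministic but otherwise arbitrary functions of $n$. For every $\beta>0$ there are $\omega,C>0$ such that, for large $n$, the following holds with probability at least $1-\beta$. If a gradient flow satisfies
\begin{equation}\label{eq:lazy}
\|J_b(t)-\nabla f(0;x_b)\|\le\omega\|\nabla f(0;x_b)\|\quad\text{for all $b$ and almost all $t\le t_0$},
\end{equation}
then $\|r(t_0)-r(0)\|\le C(\log n)^{-1/\alpha}\|r(0)\|$.
\end{theorem}

\begin{proof}
The constants below do not depend on $\omega\le1$. By Theorem \ref{thm:init} and Lemma \ref{lem:paths}, the following hold with probability at least $1-\beta$. First, $\|\nabla f(0;x_b)\|\le C\ep$. Second, $\|r(0)\|\ge1/C$, because $f(0;x_1)$ has a continuous limit law. Third, for each $(I,s)$ some unit $j$ has pattern $I$, $\|u_j\|\le C$ and $s\xi_j\ge1/C$, and row $j$ of $\nabla_0f(0;x_b)$ equals $\ep(\xi_j\one\{b\in I\}x_b+o(1))$.

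The linear map $r\mapsto(\sum_{a\in I}r_a\ip{x_a}{x_b})_{I,\,b\in I}$ is injective. Indeed, on its kernel $\sum_{a\in I}r_ax_a=0$ for every pattern, and for each $a$ there are two patterns of positive probability that differ only in $a$. So there are $I$, $b\in I$ and $s$ with $s\sum_{a\in I}r_a(0)\ip{x_a}{x_b}\ge\|r(0)\|/C$. Let $j$ be the corresponding unit.

By \eqref{eq:energy} and \eqref{eq:lazy}, $\|r(t)-r(0)\|\le C\ep^2t\|r(0)\|$ for $t\le t_0$. Hence, at the input $x_b$,
\[
\dot g^1_j(t)\le-\ep\|r(0)\|\big(1/C-C\omega-C\ep^2t-o(1)\big).
\]
If $\omega$ is small and $t_0$ exceeds a large multiple of $1/\ep$, then $g^1_j$ is negative on a subinterval of $[0,t_0]$. There, row $j$ of the first block of $J_b$ is zero, whereas its initial norm is at least $\ep/C$. For small $\omega$ this contradicts \eqref{eq:lazy}. So $t_0\le C/\ep$, and the claim follows.
\end{proof}

The usual proof of global convergence, which keeps the NTK close to its initial value, is therefore not available. We use instead paths of type $(1,L)$ with somewhat smaller weights. They copy first-layer features into the last hidden layer, and for $\alpha>1$ they are too numerous for training to disturb them all.

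\begin{theorem}[Global convergence]\label{thm:global}
Let $\alpha\in(1,2)$, $L\ge2$ and $\beta>L/(\alpha-1)$, and let the inputs be pairwise non-parallel. Then w.h.p.\ every gradient flow satisfies
\[
\|r(t)\|\le\exp\big(-t/(\log n)^\beta\big)\,\|r(0)\|\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
Let $N=\lceil(\log n)^\beta\rceil$, and take $N$ disjoint blocks of $\lfloor n/N\rfloor$ units in layer $1$. For each block in turn, look for an edge of weight at least $(n^2/N)^{1/\alpha}$ from the block to an unused unit of layer $2$. From that unit, look for an edge of weight at least $n^{1/\alpha}$ to an unused unit of layer $3$, and continue up to layer $L$. Mark all visited units as used. Each search examines weights that have not been examined before, and succeeds with conditional probability at least $1/C$. So w.h.p.\ we obtain at least $N/C$ disjoint paths $(j_1,\dots,j_L)$, chosen independently of $W^0$.

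Consider all $\Delta$ with $\|\Delta\|\le\sqrt N$. By Lemma \ref{lem:wires}(i), applied layer by layer, the shifts \eqref{eq:shift} at the training inputs are w.h.p.\ bounded by one fixed power of $1/\ep$. Our paths have $\hat w_\pi\ge N^{-1/\alpha}\ep^{L-2}$, so Lemma \ref{lem:wires}(ii) applies to them. Let $\omega_l$ be $c^{l-1}$ times the product of the weights from $j_1$ to $j_l$. Then $\omega_1=1$, and for $l\ge2$
\[
\omega_l\ge(n/N)^{1/\alpha}\ep^{l-1},\qquad
\big|h^l_{j_l}/\omega_l-h^{l-1}_{j_{l-1}}/\omega_{l-1}\big|\le\ep^{-C}/\omega_l .
\]
Therefore, uniformly in $\Delta$ and in the path,
\begin{equation}\label{eq:copy}
c\,h^L_{j_L}(x_b)=c\,\omega_L\big(\tau(\ip{u_{j_1}+\Delta^0_{j_1}}{x_b})+o(1)\big),\qquad c\,\omega_L\ge N^{-1/\alpha}\ep^L .
\end{equation}

The functions $u\mapsto\tau(\ip u{x_b})$ have their kinks on distinct hyperplanes, so they are linearly independent. Choose $\bar u_1,\dots,\bar u_k$ such that the matrix $(\tau(\ip{\bar u_a}{x_b}))_{a,b}$ is invertible. Choose $\gamma>0$ so small that its least singular value stays above $1/C$ when each $\bar u_a$ is moved by at most $2\gamma$. W.h.p., for each $a$, at least $N/C$ of our paths have $\|u_{j_1}-\bar u_a\|\le\gamma$. At most $\|\Delta\|^2/\gamma^2$ rows of $\Delta^0$ have norm larger than $\gamma$. So there is a constant $C_1\ge1$ such that, whenever $\|\Delta\|\le\sqrt N/C_1$, we can form $N/C$ disjoint groups of $k$ paths whose displaced rows are within $2\gamma$ of $\bar u_1,\dots,\bar u_k$. By \eqref{eq:copy}, in this ball
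\[
\|\dot\Delta\|^2\ge\Big\|\sum_br_b\,c\,h^L(x_b)\Big\|^2\ge\theta_n\|r\|^2,\qquad\theta_n=N^{1-2/\alpha}\ep^{2L}/C .
\]
The condition on $\beta$ gives $N\theta_n\to\infty$.

We finish with the length argument used by \citet{oymak}. While the flow is in the ball and $r\neq0$, \eqref{eq:energy} gives $-\frac d{dt}\|r\|\ge\sqrt{\theta_n}\|\dot\Delta\|\ge\theta_n\|r\|$. So $\|\Delta(t)\|\le\|r(0)\|/\sqrt{\theta_n}$. This is $o_P(\sqrt N)$, since $r(0)=O_P(1)$ by Theorem \ref{thm:init}. Hence w.h.p.\ the flow never leaves the ball, and $\|r(t)\|\le e^{-\theta_nt}\|r(0)\|$ for all $t$.
\end{proof}

\subsection{Some examples}

One training point is enough to separate training from kernel regression. Let $d=2$ and $k=1$, with $x_1=(1,0)$ and $y_1\ne0$. There is one pattern, so we write $S_\pm$ for $S_{I,\pm}$. Let $r(t)=\Phi_t(x_1)-y_1$, and let $s$ be the sign of $r(0)$. The neuron with sign $s$ is switched off by the first step. On the event $\eta\Theta_{11}<1$ we obtain
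\[
r(t)=\big(1-\eta(T_{1,+}+S_{-s})\big)^tr(0),
\]
whereas the kernel dynamics contracts by the factor $1-\eta(T_{1,+}+S_++S_-)$. The predictions differ as well. For $t\ge1$,
\[
\Phi_t(x)-\Phi_0(x)=(r(t)-r(0))\,\tau(x^{(1)})+\eta S_s\,r(0)\,\tau(-x^{(1)}).
\]
At $x=(-1,1)$ this change tends to zero with $\eta$, uniformly in $t$. Regression with the Stable NTK changes the prediction at $x$ by a non-zero amount that does not depend on $\eta$, because the kernel between $x$ and $x_1$ is almost surely negative. For gradient descent, the equivalence left open by \citet{ffp22} thus fails already for $L=1$, where no noise is needed.

Next, compare different depths. The triple $(\mu^{-1/\alpha}A,\mu^{-2/\alpha}T,\mu^{-2/\alpha}S)$ has a law that does not depend on $L$. Hence $\mu^{-1/\alpha}\Phi_t$ follows Definition \ref{def:dyn} with $\mu=1$, labels $\mu^{-1/\alpha}y_b$ and step size $\mu^{2/\alpha}\eta$. For Cauchy weights $\mu=\pi^{-L}$. In the limit of Theorem \ref{thm:main}(i), adding a hidden layer to a Cauchy NN therefore has the same effect as dividing its output by $\pi$.

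\section{Discussion}\label{sec:disc}

The logarithmic scaling studied by \citet{ffp22} and \citet{bff} changes the nature of training. It places the influential first-layer neurons in a regime of vanishing initialization, so that they learn features, as \citet{neal} hoped. It also makes the gradients of the intermediate layers smaller than those of the outer layers, by the factor $(\log n)^{-1/\alpha}$. The intermediate layers then only carry signals along disjoint heavy paths, and this is why depth disappears from the limit. In a Gaussian NN, by contrast, every layer contributes to the NTK.

Several questions remain. We do not know whether the vanishing noise in \eqref{eq:N} can be removed for $\alpha\ge1$ and $L\ge2$. Theorem \ref{thm:main} concerns a fixed number of steps, with one learning rate for all layers; longer times, or larger rates in the intermediate layers, may restore a role for depth. The counting argument of Theorem \ref{thm:global} needs $\alpha>1$, and we have not proved global convergence of deep NNs for $\alpha\le1$. Finally, a first-layer bias is covered by appending a constant coordinate to the input, in which case non-parallel inputs are simply distinct inputs. Biases in later layers, and super-linear activation functions, are not covered.

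\appendix
\section{Complementary statements and proofs}

\begin{theorem}[Theorem 2 of \citet{agg}]\label{thm:agg}
Let $(X_a)$ be a finite family of indicators. Suppose that each $X_a$ is independent of $(X_{a'})_{a'\notin\mathcal N_a}$, where $a\in\mathcal N_a$. Put
\[
b_1=\sum_a\sum_{a'\in\mathcal N_a}\E X_a\,\E X_{a'},\qquad b_2=\sum_a\sum_{a'\in\mathcal N_a\setminus\{a\}}\E X_aX_{a'} .
\]
Then $(X_a)$ is within total variation distance $4(b_1+b_2)$ of independent Poisson RVs with the same means.
\end{theorem}

The next statement combines the contraction principle with the Khintchine--Kahane inequality.

\begin{theorem}[Theorems 4.12 and 4.7 of \citet{lt}]\label{thm:lt}
Let $s_i$ be independent uniform signs, let $\mathcal T\subset\R^n$ be bounded, and let $q>0$. Then
\[
\E\sup_{t\in\mathcal T}\Big|\sum_is_i\tau(t_i)\Big|^q\le C_q\,\E\sup_{t\in\mathcal T}\Big|\sum_is_it_i\Big|^q .
\]
\end{theorem}

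\begin{lemma}\label{lem:weak}
Let $Z_1,\dots,Z_N\ge0$, $N\ge2$, satisfy $\PP(Z_i>t)\le m_i/t$ for all $t>0$, and put $m=\sum_im_i$. The following hold uniformly over such families.

(i) $\sum_iZ_i=O_P(m\log N)$.

(ii) $\sum_iZ_i^q=O_P(m^q)$ for $q>1$.

(iii) If the $Z_i$ are independent, $N=n$ and $m_i\le C$, then $U=\sum_iZ_i/(n\log n)$ satisfies $\PP(U>t)\le C'/(t\log n)$ for all $t\ge C'$, where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
With probability at least $1-1/t$, no $Z_i$ exceeds $tm$. The terms below $m/N$ sum to at most $m$, and those between $m/N$ and $tm$ have expected sum at most $m(1+\log(tN))$. This gives (i). The $q$-th powers of the terms below $tm$ have expected sum at most $Cm(tm)^{q-1}$, which gives (ii). For (iii), truncate at $tn\log n$. This changes $U$ with probability at most $C/(t\log n)$. The truncated $U$ has mean at most $t/2$ for $t\ge C'$, and variance at most $2Ct/\log n$. Chebyshev's inequality concludes the proof.
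\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:light} for $\alpha\ge1$ and $L\ge2$]
By \eqref{eq:N} we can choose $\beta>2(1+\varkappa)$ with $\beta(\alpha-1)<\alpha$. Put $K=\lceil\ep^{-\beta}\rceil$ and $\Lambda=K^{1-1/\alpha}\log K$. Then
\begin{equation}\label{eq:K}
\log n+R^2/\sigma_n^2=o(K),\qquad\ep\Lambda=o(\gamma_n).
\end{equation}
Fix $l\ge1$, and put $\Pi^m=(n\,n_m)^{1/\alpha}M^{l,m}$. Then $\Pi^{l+1}=W^l$ and $\Pi^{m+1}=cW^mD_m\Pi^m$. Below, $o$ ranges over the units of layer $l$.

\emph{Step 1: majorants that depend only on the moduli of the weights.} Let $X^{l+1}_{jo}=|W^l_{jo}|$ and $E^{l+1}=0$. Given $X^m$ and $E^m$, fix $(j,o)$ and put $a_i=c|W^m_{ji}|X^m_{io}$. Order these numbers as $a_{(1)}\ge a_{(2)}\ge\cdots$, and let $i^*$ be the index of the largest. Define
\[
Y_{jo}=\sum_{r=2}^Ka_{(r)}+\Big(K\sum_{r>K}a_{(r)}^2\Big)^{1/2},\quad
X^{m+1}_{jo}=a_{(1)}+Y_{jo},\quad
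E^{m+1}_{jo}=c|W^m_{ji^*}|E^m_{i^*o}+Y_{jo}.
\]
A single edge is called \emph{principal}, and the principal path from $o$ to $j$ is the principal path from $o$ to $i^*$ followed by the edge $i^*\to j$. By induction, every path $\pi$ from $o$ to unit $j$ of layer $m$ satisfies $(n\,n_m)^{1/\alpha}|\hat w_\pi|\le X^m_{jo}$. If $\pi$ is not principal, the same holds with $E^m_{jo}$ in place of $X^m_{jo}$.

\emph{Step 2: the signs cancel.} Let $\mathcal B_\vartheta$ be the event that, with the gates of the shift $\vartheta p$, some $m,j,o$ satisfy
\[
\Big|\sum\nolimits_i'W^m_{ji}(D_m\Pi^m)_{io}\Big|^2>K\sum\nolimits_i'(W^m_{ji}\Pi^m_{io})^2 ,
\]
where $\sum'$ omits the $K$ indices with the largest $a_i$. Off $\mathcal B_\vartheta$, induction on $m$ shows that $|\Pi^m_{jo}|\le X^m_{jo}$, and that $\Pi^m_{jo}$ differs from the term of its principal path by at most $E^m_{jo}$.

The event $\mathcal B_\vartheta$ is determined by the initial weights and by $\bar\zeta=\zeta+\phi$, where $\phi=\vartheta p/\sigma_n$. Define $d\mathbb Q=\exp(-\ip\phi\zeta-\|\phi\|^2/2)\,d\PP$. Since $\phi$ is predictable, integrating over $\zeta^L,\dots,\zeta^1$ in turn shows that $\mathbb Q=\PP$ on $\mathcal G$, and that under $\mathbb Q$ the vector $\bar\zeta$ is standard Gaussian and independent of $\mathcal G$. In the same way, $\E_\PP[d\PP/d\mathbb Q]\le\exp(LR^2/\sigma_n^2)$.

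Under $\mathbb Q$, the signs of $W^m$ are independent of $\bar\zeta$, of $W^0,\dots,W^{m-1}$ and of all the moduli. These variables determine $D_m$, $\Pi^m$ and the omitted indices. Hoeffding's inequality therefore gives $\mathbb Q(\mathcal B_\vartheta)\le2Ln^2e^{-K/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:K}, $\PP(\mathcal B_\vartheta)\le e^{-K/8}$ for large $n$, uniformly in $\vartheta\in[0,1]$.

\emph{Step 3: the size of the majorants.} Fix $q\in(\alpha,2)$. For $m\le L$ put $b_o=\|cX^m_{\cdot o}\|_\alpha$ and $e_o=\|cE^m_{\cdot o}\|_\alpha$. We show by induction on $m$ that
\begin{equation}\label{eq:masses}
\sum_ob_o^\alpha=O_P(n),\qquad\|b\|_q=O_P(\ep n^{1/\alpha}),\qquad\sum_oe_o^\alpha=O_P\big(n(\ep\Lambda)^\alpha\big).
\end{equation}
Condition on $W^0,\dots,W^{m-1}$. The $a_i$ are independent and $\sum_i\PP(a_i>tb_o)\le Ct^{-\alpha}$, so $\PP(a_{(r)}>tb_o)\le(Ct^{-\alpha})^r/r!$. Hence the $L^q$ norm of $a_{(r)}$ for $r\ge2$, and its $L^2$ norm for $r\ge3$, are at most $Cr^{-1/\alpha}b_o$. By Minkowski's inequality,
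\begin{equation}\label{eq:Y}
\E Y_{jo}^q\le C(\Lambda b_o)^q,\qquad\E\|cY_{\cdot o}\|_\alpha^q\le C(\ep\Lambda b_o)^q .
\end{equation}
If $m<L$, the next value of $b_o$ is at most $b_oU_o^{1/\alpha}+\|cY_{\cdot o}\|_\alpha$, where $U_o=c^\alpha\sum_j(a_{(1)}/b_o)^\alpha$. The rows of $W^m$ are independent, so Lemma \ref{lem:weak}(iii) applies to $U_o$. Thus
\[
b_o^\alpha U_o\le Cb_o^\alpha+Z_o,\qquad\PP(Z_o>t)\le\frac{Cb_o^\alpha}{t\log n}\quad\text{for all }t>0 .
\]
By Lemma \ref{lem:weak}(i) and (ii), $\sum_oZ_o=O_P(n)$ and $\sum_oZ_o^{q/\alpha}=O_P((n/\log n)^{q/\alpha})$. Together with \eqref{eq:Y}, this propagates the first two bounds in \eqref{eq:masses}. The same computation with $b_o=1$ and $Y=0$ proves them for $m=l+1$, since $n^{1/q}\le\ep n^{1/\alpha}$ for large $n$.

For the third bound, note that $E^{m+1}_{jo}\le Z_{jo}^{1/\alpha}+Y_{jo}$, where $Z_{jo}=\max_i(c|W^m_{ji}|E^m_{io})^\alpha$ satisfies $\PP(Z_{jo}>t)\le Ce_o^\alpha/t$. Lemma \ref{lem:weak}(i) gives $c^\alpha\sum_{j,o}Z_{jo}=O_P(\sum_oe_o^\alpha)$, and \eqref{eq:Y} controls the terms $Y_{jo}$. This proves \eqref{eq:masses}.

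Now let $m\le L$. By Lemma \ref{lem:weak}(ii), \eqref{eq:Y} and \eqref{eq:masses},
\[
\|E^{m+1}\|\le\Big(\sum_{j,o}Z_{jo}^{2/\alpha}\Big)^{1/2}+\|Y\|_q
=O_P\Big(\big(n_{m+1}\textstyle\sum_oe_o^\alpha\big)^{1/\alpha}+n_{m+1}^{1/q}\Lambda\|b\|_q\Big)
=O_P\big((n\,n_{m+1})^{1/\alpha}\ep\Lambda\big).
\]

\emph{Step 4: conclusion.} By Step 1, the last display and \eqref{eq:K}, w.h.p.\ every heavy path that starts in layer $l$ is principal. Off $\mathcal B_\vartheta$ we then have
\[
\|(M^{l,m}-H^{l,m})[\vartheta p]\|\le(n\,n_m)^{-1/\alpha}\|E^m\|+\Big(\sum_{\pi\ \rm light}\hat w_\pi^2\Big)^{1/2}.
\]
The right-hand side does not depend on $\vartheta$, and it is $o_P(1)$. On $\mathcal B_\vartheta$ the left-hand side is at most $n^L$, which bounds the number of paths of type $(l,m)$. Since $n^Le^{-K/8}\to0$, these events contribute $o_P(1)$, both at $\vartheta=1$ and, by Fubini's theorem, to the integral over $\vartheta$.
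\end{proof}

\end{document}
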